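# A NECESSARY AND GENERICALLY SUFFICIENT CONDITION FOR INDEX TRACING IN THE SIGN-TYPE REGULARIZATION OF MPCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sign-type regularization of mathematical programs with complementarity constraints (MPCC). Lämmel and Shikhman bounded the indices of its nondegenerate T-stationary points, provided that these converge to a nondegenerate C-stationary point. We remove all assumptions on the limit, including the constraint qualification. An explicit second-order condition describes the indices, directions, and normalized multipliers with which nondegenerate T-stationary points can approach a feasible point. The condition is necessary for all $C^2$-data. It is also sufficient, along a sequence of regularization parameters, for generic data with prescribed values and first and second derivatives at that point. For a nondegenerate limit with $p$ pairs of positive biactive multipliers, it reduces to $3^p$ box-constrained quadratic programs. Such a limit splits into at least $3^p$ T-stationary points, and into exactly $3^p$ if none of its multipliers vanishes. With one vanishing multiplier, it is already NP-hard to decide whether the quadratic index shifts.

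**Keywords.** Complementarity constraints; Genericity; Index shift; Regularization; Sign constraints; T-stationarity.

## 1. INTRODUCTION

We study the problem

$$\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad x\in\mathscr M$$

with

$$\mathscr M=\{x\in\mathbb R^n \mid F_{1,j}(x)F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\dots,\kappa\},$$

where all functions are of class $C^2$. Its sign-type regularization, due to Kadrani, Dussault, and Benchakroun [7], reads for $t>0$:

$$\text{MPSiC}(t):\quad \min_x f(x)\quad\text{s.t.}\quad F_{1,j}(x),F_{2,j}(x)\ge -t,\quad (F_{1,j}(x)-t)(F_{2,j}(x)-t)\le0,\quad j=1,\dots,\kappa .$$

Limits of its Karush-Kuhn-Tucker (KKT) points are M-stationary under MPCC-LICQ [7], and also under the weaker MPCC-CPLD [6]. Lämmel and Shikhman [10] brought saddle points into this analysis by means of T-stationarity. Their main result [10, Theorem 4.3] concerns nondegenerate T-stationary points with quadratic index $q$ and biactive index $b$. If these converge to a nondegenerate C-stationary point with indices $QI$ and $BI$, then

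$$QI\le q\le QI+d,\qquad BI\le b\le BI+p. \tag{1.1}$$

Here, $d$ counts the vanishing non-biactive multipliers, and $p$ counts the pairs of positive biactive multipliers. Indices have also been traced for the Scholtes regularization [9] and the disjunctive regularization [11], again for nondegenerate limits. The bounds (1.1) do not tell which shifts take place, and they do not apply to degenerate limits.

We address both issues.

- **Arbitrary limits.** Theorem 4.1 gives a condition on $(q,b)$ at any $\bar x\in\mathscr M$. It involves only the 2-jet of the data at $\bar x$, that is, their values and first and second derivatives. The condition is always necessary. For generic data with the given 2-jet, everything it allows occurs along some sequence $t_k\to0$. Hence, no necessary condition in terms of the 2-jet can be stronger. The bounds (1.1) follow as a special case. Without MPCC-LICQ the index can also increase in the limit, and we bound this increase sharply.
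- **Nondegenerate limits.** Theorem 4.3 expresses the condition through box-constrained quadratic programs. For the given data and all small $t$, it provides at least $3^p$ T-stationary points. If the KKT points of the quadratic programs are nondegenerate, it lists all nearby T-stationary points with their indices. The existence result from [7], quoted in [10, Theorem 4.4], covers only minimizers, and [10] names bifurcation as an obstacle to extending it.

Some of our tools come from variational analysis. Directional second-order conditions with Fritz John multipliers are studied in [2, 3]. The subspace $W$ below is the kernel of the operator known from 2-regularity [1], which is used for degenerate constraint systems in [4, 5]. The idea of testing sharpness by changing the data while keeping their 2-jet also appears in [4].

Sections 2 and 3 collect what we need on MPSiC($t$) and MPCC. Section 4 contains the results.

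For a symmetric matrix $H$ and a subspace $V$, we write $H|V$ for the restricted quadratic form. Its numbers of negative, zero, and positive eigenvalues, $\nu_-$, $\nu_0$, and $\nu_+$, form its inertia. A pair $(i,j)\in\{1,2\}\times\{1,\dots,\kappa\}$ is abbreviated by $a$, and $F_A=(F_a)_{a\in A}$. Vector norms are Euclidean.

## 2. MATHEMATICAL PROGRAMS WITH SIGN CONSTRAINTS

We write out Definitions 2.2–2.4 of [10] for MPSiC($t$). It is convenient to record the active constraints and the signs of their multipliers together.

**Definition 2.1 (Pattern).** A pattern $\pi$ assigns to each $a$ a set $P_a\subset\mathbb R$ and a sign $e_a$. For every $j$, these must form a column of the following table, possibly after interchanging $(1,j)$ and $(2,j)$.

| | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $P_{1,j}$ | $\{-1\}$ | $(-1,1)$ | $\{1\}$ | $\{-1\}$ | $(-1,1)$ | $\{1\}$ | $\{1\}$ |
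| $P_{2,j}$ | $(1,\infty)$ | $(1,\infty)$ | $(1,\infty)$ | $\{1\}$ | $\{1\}$ | $\{1\}$ | $\{1\}$ |
| $e_{1,j}$ | $1$ | $0$ | $-1$ | $1$ | $0$ | $1$ | $-1$ |
| $e_{2,j}$ | $0$ | $0$ | $0$ | $1$ | $1$ | $1$ | $-1$ |

The active set of $\pi$ is $A=\{a\mid e_a\ne0\}$, and we write $P_a=\{s_a\}$ for $a\in A$. The number of indices $j$ in columns 6 and 7 is denoted by $b(\pi)$.

**Definition 2.2 (T-stationarity, [10]).** A point $x$ is T-stationary for MPSiC($t$) if, for some pattern $\pi$ and some multiplier $\mu\in\mathbb R^A$,

$$F_a(x)\in tP_a\ \text{ for all } a,\qquad Df(x)=\mu^\top DF_A(x),\qquad e_a\mu_a\ge0\ \text{ for all } a\in A.$$

It is nondegenerate if $DF_A(x)$ has full row rank, no $\mu_a$ vanishes, and the restricted Hessian

$$D^2(f-\mu^\top F_A)(x)\,\big|\,\ker DF_A(x)$$

is nonsingular. In this case, $\pi$ and $\mu$ are unique. The quadratic index $q$ is the number of negative eigenvalues of the restricted Hessian. The biactive index is $b(\pi)$, and the T-index is $q+b(\pi)$.

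A T-stationary point with pattern $\pi$ solves

$$Df(x)=\mu^\top DF_A(x),\qquad F_A(x)=ts_A. \tag{2.1}$$

The Jacobian of this system with respect to $(x,\mu)$ is nonsingular whenever $DF_A(x)$ has full row rank and the restricted Hessian is nonsingular.

Since multipliers may be unbounded, we also use the Fritz John form. Given $\pi$, put

$$\Phi=(f,-F_A),\qquad \Lambda=\{\lambda\in\mathbb R\times\mathbb R^A\mid \lambda_0\ge0,\ e_a\lambda_a\ge0,\ a\in A\}.$$

The interior of the orthant $\Lambda$ is denoted by $\Lambda^\circ$.

## 3. MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

From now on, fix $\bar x\in\mathscr M$ and set

$$\bar A=\{a\mid F_a(\bar x)=0\},\qquad G=F_{\bar A},\qquad B=DG(\bar x),\qquad \mathscr T=\ker B.$$

Let $a_{00}=\{j\mid F_{1,j}(\bar x)=F_{2,j}(\bar x)=0\}$ be the biactive set. MPCC-LICQ means that $B$ has full row rank.

**Definition 3.1 (C-stationarity, see [10]).** The point $\bar x$ is C-stationary if $Df(\bar x)=\bar\mu^\top B$ for some $\bar\mu\in\mathbb R^{\bar A}$ with $\bar\mu_{1,j}\bar\mu_{2,j}\ge0$ for all $j\in a_{00}$. It is nondegenerate if MPCC-LICQ holds, these products are positive, and $\bar H|\mathscr T$ is nonsingular, where $\bar H=D^2(f-\bar\mu^\top G)(\bar x)$.

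In the nondegenerate case, $a_{00}$ splits into $a_{00}^+$ and $a_{00}^-$ according to the common sign of the two multipliers. We put

$$QI=\nu_-(\bar H|\mathscr T),\qquad BI=|a_{00}^-|,\qquad CI=QI+BI,\qquad p=|a_{00}^+|,$$

$$Z=\{a\in\bar A\mid\bar\mu_a=0\},\qquad N=\bar A\setminus Z,\qquad d=|Z|.$$

The condition $Z=\emptyset$ is called NDC4. It holds generically [9].

The following standard sensitivity lemma is needed only for nondegenerate limits.

**Lemma 3.1 (Reduction).** *Let $\bar x$ be a nondegenerate C-stationary point. For $z\in\mathbb R^{\bar A}$ near zero, the system $Df(x)=\mu^\top DG(x)$, $G(x)=z$ has a $C^1$-solution $(X(z),\mu(z))$ with $(X(0),\mu(0))=(\bar x,\bar\mu)$. The function $\varphi=f\circ X$ satisfies $D\varphi=\mu^\top$, so it is of class $C^2$. Put*

$$R=DX(0),\qquad Q=D^2\varphi(0),\qquad H(z)=D^2f(X(z))-\sum_{a\in\bar A}\mu_a(z)D^2F_a(X(z)).$$

*(a) We have $\bar H\xi=B^\top v$ and $B\xi=z$ if and only if $\xi=Rz$ and $v=Qz$.*

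*(b) For $I\subset\bar A$ and $z$ near zero, the inertia of $H(z)$ on $\ker DF_{\bar A\setminus I}(X(z))$ is the sum of the inertias of $\bar H|\mathscr T$ and of the principal submatrix $D^2\varphi(z)_{II}$.*

*Proof.* The Jacobian of the system at $(\bar x,\bar\mu)$ is nonsingular, so the implicit function theorem applies. Differentiation gives

$$H(z)\,DX=DG^\top D\mu,\qquad DG\,DX=\mathrm{Id}.$$

Hence $D\varphi=\mu^\top DG\,DX=\mu^\top$. Moreover, $(Rz,Qz)$ solves the nonsingular linear system in (a).

The kernel in (b) is the direct sum of $\ker DG(X(z))$ and $DX(z)\mathbb R^I$. By the displayed identities, these summands are orthogonal with respect to $H(z)$, and $DX^\top H(z)DX=D^2\varphi(z)$. On the first summand, the inertia equals that of $\bar H|\mathscr T$ by continuity. □

## 4. SIGN-TYPE REGULARIZATION OF MPCC

Unless stated otherwise, $\bar x\in\mathscr M$ is arbitrary. For $(x,t)$ near $(\bar x,0)$ we have $F_a(x)>t$ for all $a\notin\bar A$. We therefore consider only patterns with $P_a=(1,\infty)$ for $a\notin\bar A$. In particular, $A\subset\bar A$.

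For such a pattern, let

$$K^\circ=\{(z,\tau)\in\mathbb R^{\bar A}\times\mathbb R\mid \tau>0,\ z_a\in\tau P_a,\ a\in\bar A\}.$$

Its closure $K$ is the polyhedral cone obtained by relaxing the strict inequalities. Note that $K+K^\circ\subset K^\circ$ and $\Lambda+\Lambda^\circ\subset\Lambda^\circ$.

We first specify the objects to be traced.

**Definition 4.1 (Attained pair).** The profile of a T-stationary point $x$ of MPSiC($t$) with pattern $\pi$ and multiplier $\mu$ is

$$\left(\pi,\ \frac{x-\bar x}{r},\ \frac tr,\ \frac{(1,\mu)}{\|(1,\mu)\|}\right),\qquad r=\|(x-\bar x,t)\|.$$

A pair $(c,q)$ with $c=(\pi,\xi,\tau,\lambda)$ is *attained* if there are $t_k\to0$ and nondegenerate T-stationary points $x_k\to\bar x$ of MPSiC($t_k$) with quadratic index $q$ whose profiles converge to $c$.

Here, the finite set of patterns carries the discrete topology. By compactness, every sequence of nondegenerate T-stationary points with $(x_k,t_k)\to(\bar x,0)$ has a subsequence that attains some pair. By a diagonal argument, the attained pairs form a closed set.

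The next definition uses only the 2-jet of the data at $\bar x$.

**Definition 4.2 (Admissible pair).** Let $c=(\pi,\xi,\tau,\lambda)$ with $\|(\xi,\tau)\|=\|\lambda\|=1$, and put

$$J_0=D\Phi(\bar x),\qquad J_1=D^2\Phi(\bar x)[\xi,\cdot\,].$$

We call $c$ a *certificate* if the following conditions hold:

- (C1) $(B\xi,\tau)\in K$, and $\left(B\omega+\tfrac12D^2G(\bar x)[\xi,\xi],\,\theta\right)\in K$ for some $\omega\in\mathbb R^n$ and $\theta\in\mathbb R$;
- (C2) $\lambda\in\Lambda$, $\lambda^\top J_0=0$, and $\lambda^\top J_1+\gamma^\top J_0=0$ for some $\gamma\in\Lambda$.

For a certificate, put

$$\ell=n-|A|,\qquad H=D^2(\lambda^\top\Phi)(\bar x),\qquad W=\{\eta\in\ker J_0\mid J_1\eta\in\operatorname{im}J_0\}.$$

The pair $(c,q)$ is *admissible* if $c$ is a certificate and the integer $q$ satisfies

$$\max\{0,\ \ell-\nu_+(H|W)-\nu_0(H|W)\}\ \le\ q\ \le\ \min\{\ell,\ \nu_-(H|W)+\nu_0(H|W)\}. \tag{4.1}$$

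**Lemma 4.1 (Limiting tangent spaces).** *Let $c$ be a certificate.*

*(a) We have $\dim W\ge\ell$ and $W\subset\ker DF_A(\bar x)$. The inclusion is an equality if $DF_A(\bar x)$ has full row rank.*

*(b) If $(c,q)$ is admissible, there exist an $\ell$-dimensional subspace $V\subset W$ and arbitrarily small symmetric matrices $E$ such that $(H+E)|V$ is nonsingular with exactly $q$ negative eigenvalues.*

*Proof.* (a) By (C2), both $\operatorname{im}J_0$ and $J_1(\ker J_0)$ lie in $\lambda^\perp$. Thus, $J_1$ induces a linear map

$$\ker J_0\to\lambda^\perp/\operatorname{im}J_0$$

with kernel $W$. The two spaces have dimensions $n-\operatorname{rank}J_0$ and $|A|-\operatorname{rank}J_0$. Hence $\dim W\ge\ell$. The inclusion is clear, and under full row rank $\ker DF_A(\bar x)$ has dimension $\ell$.

(b) Put $q'=\ell-q$, and let $\nu_-,\nu_0,\nu_+$ refer to $H|W$. By (4.1) and (a),

$$q\le\nu_-+\nu_0,\qquad q'\le\nu_++\nu_0,\qquad q+q'\le\nu_-+\nu_0+\nu_+.$$

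These inequalities give $\max\{q-\nu_-,0\}+\max\{q'-\nu_+,0\}\le\nu_0$. From an orthonormal eigenbasis of $H|W$ we can therefore select $q$ vectors with nonpositive eigenvalues and $q'$ other vectors with nonnegative eigenvalues. Let $V$ be the span of all of them, and let $\Pi_-$ and $\Pi_+$ be the orthogonal projections onto the spans of the two groups. Then $E=\varepsilon(\Pi_+-\Pi_-)$ works for every $\varepsilon>0$. □

Let $\mathscr B$ be the space of all $h\in C^2(\mathbb R^n,\mathbb R^{1+2\kappa})$ such that $h$, $Dh$, and $D^2h$ are bounded and vanish at $\bar x$. It is a Banach space under the $C^2$-norm. All data $(f,F)+h$ with $h\in\mathscr B$ have the same admissible pairs.

We can now state the main result.

**Theorem 4.1 (Index tracing at an arbitrary limit).** *Let $\bar x$ be any feasible point of MPCC.*

*(i) If $x_k\to\bar x$ are T-stationary points of MPSiC($t_k$) with $t_k\to0$, then every accumulation point of their profiles is a certificate. Moreover, every attained pair is admissible.*

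*(ii) There is a dense $G_\delta$-set $\mathscr R\subset\mathscr B$ such that, for all data $(f,F)+h$ with $h\in\mathscr R$, a pair is attained if and only if it is admissible.*

*Proof.* Steps 1 and 2 prove (i), and Steps 3–5 prove (ii).

**Step 1: Limits of profiles are certificates.** Pass to a subsequence whose profiles $(\pi,\xi_k,\tau_k,\lambda^k)$ converge to $c$, and let $r_k=\|(x_k-\bar x,t_k)\|$. Taylor's formula gives

$$G(x_k)=r_kB\xi_k+\tfrac12r_k^2D^2G(\bar x)[\xi,\xi]+o(r_k^2),\qquad D\Phi(x_k)=J_0+r_kJ_1+o(r_k). \tag{4.2}$$

We have $(G(x_k),t_k)\in K$. Division by $r_k$ yields $(B\xi,\tau)\in K$. Division by $r_k^2$ shows that $\left(\tfrac12D^2G(\bar x)[\xi,\xi],0\right)$ lies in the closure of $K+(\operatorname{im}B\times\mathbb R)$. This cone is polyhedral, hence closed. Thus, (C1) holds.

Further, $\lambda^k\in\Lambda$ and $(\lambda^k)^\top D\Phi(x_k)=0$. In the limit, $\lambda\in\Lambda$ and $\lambda^\top J_0=0$. By (4.2),

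$$(\lambda^k/r_k)^\top J_0\to-\lambda^\top J_1.$$

The cone $\{\gamma^\top J_0\mid\gamma\in\Lambda\}$ is also polyhedral, so (C2) follows.

**Step 2: Attained pairs satisfy (4.1).** Assume in addition that the $x_k$ are nondegenerate with quadratic index $q$. By stationarity, $\ker DF_A(x_k)=\ker D\Phi(x_k)$. This space has dimension $\ell$, so $0\le q\le\ell$.

Choose an orthonormal basis $\eta_1^k,\dots,\eta_\ell^k$ of this space that diagonalizes the restriction of $D^2((\lambda^k)^\top\Phi)(x_k)$. Since $\lambda_0^k>0$, we may assume that the first $q$ diagonal entries are negative and the others are positive. Along a subsequence, the basis converges to an orthonormal system $\eta_1,\dots,\eta_\ell$. By (4.2),

$$J_0\eta_i=0,\qquad J_0(\eta_i^k/r_k)\to-J_1\eta_i.$$

Hence $\eta_i\in W$. The form $H$ is negative semidefinite on the span of the first $q$ vectors and positive semidefinite on the span of the other $\ell-q$. This proves (4.1).

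**Step 3: Realization of one admissible pair.** Let $(c,q)$ be admissible with $\xi\neq0$, and let $\varepsilon>0$. Denote by $\mathscr O(c,q,\varepsilon)$ the set of $h\in\mathscr B$ with the following property. For some $t>0$, the regularization of $(f,F)+h$ has a nondegenerate T-stationary point $x$ with pattern $\pi$ and quadratic index $q$, such that $\|(x-\bar x,t)\|<\varepsilon$ and the profile of $x$ has distance less than $\varepsilon$ from $c$. We show that this set contains elements of arbitrarily small norm.

*Points and multipliers.* Take $\omega,\theta,\gamma$ from (C1) and (C2). Fix $(z^\circ,\tau^\circ)\in K^\circ$ and $\lambda^\circ\in\Lambda^\circ$. For small $r>0$, put

$$\begin{aligned}
x(r)&=\bar x+r\xi+r^2\omega,\\
(z(r),t(r))&=r(B\xi,\tau)+r^2\left(B\omega+\tfrac12D^2G(\bar x)[\xi,\xi],\theta\right)+r^3(z^\circ,\tau^\circ)\in K^\circ,\\
\lambda(r)&=\lambda+r\gamma+r^2\lambda^\circ\in\Lambda^\circ.
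\end{aligned}$$

Taylor's formula and (C2) give

$$G(x(r))=z(r)+o(r^2),\qquad \lambda(r)^\top D\Phi(x(r))=o(r). \tag{4.3}$$

*Tangent spaces.* Take $V$ and $E$ from Lemma 4.1(b), and a basis $\eta_1,\dots,\eta_\ell$ of $V$. Since $V\subset W$, there are $\eta_i'$ with $J_1\eta_i+J_0\eta_i'=0$. The vectors $\eta_i+r\eta_i'$ span an $\ell$-dimensional space $V(r)$, which converges to $V$, and

$$D\Phi(x(r))(\eta_i+r\eta_i')=o(r). \tag{4.4}$$

*Gradients.* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V(r)^\perp$ and $\lambda(r)^\perp$, respectively. By (4.3) and (4.4),

$$\Pi'D\Phi(x(r))\Pi=D\Phi(x(r))+o(r).$$

The matrix on the left vanishes on $V(r)$ and maps $V(r)^\perp$ into $\lambda(r)^\perp$. The last two spaces both have dimension $|A|$, so a change of norm at most $r^2$ makes the map between them bijective. We obtain a matrix $J(r)$ with

$$J(r)=D\Phi(x(r))+o(r),\qquad \ker J(r)=V(r),\qquad \lambda(r)^\top J(r)=0. \tag{4.5}$$

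Since $\lambda_0(r)>0$, the row of $J(r)$ with index $0$ is a combination of the other $|A|$ rows. As $J(r)$ has rank $|A|$, these rows are linearly independent and have common kernel $V(r)$.

*The perturbation.* Let $g$ be the polynomial map of degree at most two for which the data $(\tilde f,\tilde F)=(f,F)+g$ satisfy, at the point $x(r)$,

$$\tilde G=z(r),\qquad D\tilde\Phi=J(r),\qquad D^2\tilde\Phi_a=D^2\Phi_a+\lambda_aE\quad\text{for } a\in\{0\}\cup A,$$

while all other values and derivatives up to order two at $x(r)$ stay unchanged. Fix a smooth function $\chi$ that equals one near the origin and is supported in the ball of radius $\|\xi\|/2$. Put

$$h(x)=\chi\!\left(\frac{x-x(r)}r\right)g(x).$$

Since $\|x(r)-\bar x\|/r\to\|\xi\|$, the map $h$ vanishes near $\bar x$ for small $r$. Thus $h\in\mathscr B$. The product rule, (4.3), and (4.5) yield

$$\|h\|_{C^2}\le C\left(\frac{\|g(x(r))\|}{r^2}+\frac{\|Dg(x(r))\|}{r}+\|E\|\right)=C\|E\|+o(1),$$

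with $C$ independent of $r$ and $E$.

*Verification.* For the data $(f,F)+h$ and small $r$, the point $x(r)$ is T-stationary for the parameter $t(r)$, with pattern $\pi$. Its multiplier $\lambda_A(r)/\lambda_0(r)$ has no zero entry. Its active gradients are linearly independent and have common kernel $V(r)$. Since $\|\lambda\|=1$,

$$D^2\big(\lambda(r)^\top\tilde\Phi\big)(x(r))\to H+E.$$

By the choice of $V$ and $E$, the point $x(r)$ is therefore nondegenerate with quadratic index $q$ for small $r$. Its profile converges to $c$. Choosing first $E$ and then $r$ small proves the claim.

**Step 4: Genericity.** The set $\mathscr O(c,q,\varepsilon)$ is dense in $\mathscr B$, because Step 3 applies equally to $(f,F)+h_0$ for any $h_0\in\mathscr B$.

It is also open. For fixed $t$, a nondegenerate T-stationary point and its multiplier form a regular solution of (2.1). A small $C^2$-change of the data is locally a small $C^1$-change of this system, so a nearby solution persists. All remaining requirements are open conditions.

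Choose a countable dense subset $\mathscr D$ of the admissible pairs with $\xi\ne0$. By Baire's theorem,

$$\mathscr R=\bigcap_{(c,q)\in\mathscr D}\ \bigcap_{k\ge1}\mathscr O(c,q,1/k)$$

is a dense $G_\delta$-set, where $\mathscr R=\mathscr B$ if $\mathscr D$ is empty. For $h\in\mathscr R$, all pairs in $\mathscr D$ are attained. Since the attained pairs form a closed set, all admissible pairs with $\xi\ne0$ are attained.

**Step 5: The case $\xi=0$.** Let $h\in\mathscr R$, and let $(c,q)$ be admissible with $\xi=0$. Then $(0,1)\in K$, which forces $P_a=(-1,1)$ for all $a\in\bar A$. Hence

$$A=\emptyset,\qquad \lambda=1,\qquad Df(\bar x)=0,\qquad H=D^2f(\bar x),\qquad W=\mathbb R^n.$$

If $H$ is nonsingular, (4.1) gives $q=\nu_-(H)$, and the constant sequence $x_k=\bar x$ attains $(c,q)$.

Otherwise, take a unit vector $\eta\in\ker H$ and put $c_\alpha=(\pi,\eta\sin\alpha,\cos\alpha,1)$ for small $\alpha>0$. Since $(0,1)$ is an interior point of $K$, condition (C1) holds with $\omega=0$ and large $\theta$. Condition (C2) holds with $\gamma=0$. Neither $H$ nor $W$ changes, so $(c_\alpha,q)$ is admissible and, by Step 4, attained. Letting $\alpha\to0$ shows that $(c,q)$ is attained.

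Together with (i), applied to $(f,F)+h$, this proves (ii). □

Genericity cannot be omitted in (ii). For $n=\kappa=1$, $f=0$, and $F(x)=(x,1)$, there are admissible pairs at $\bar x=0$, but all T-stationary points are degenerate.

Theorem 4.1 also controls multipliers and rates along sequences of nondegenerate T-stationary points with $(x_k,t_k)\to(\bar x,0)$. If no admissible pair has $\lambda_0=0$, the multipliers are bounded. If none has $\tau=0$, then $\|x_k-\bar x\|=O(t_k)$. By (ii), no weaker conditions on the 2-jet guarantee these properties.

Next, we derive bounds that do not involve the direction $\xi$.

**Corollary 4.1 (Index bounds).** *Let $(c,q)$ be attained, and set $\lambda_a=0$ for $a\notin A$. Put*

$$\delta=|\bar A|-\operatorname{rank}B,\qquad \mathscr C=\{\eta\mid DF_a(\bar x)\eta=0\text{ for all } a\in\bar A\text{ with }\lambda_a\ne0\}.$$

*Then*

$$\nu_-(H|\mathscr T)-\delta\ \le\ q\ \le\ \nu_-(H|\mathscr C)+\nu_0(H|\mathscr C), \tag{4.6}$$

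$$|\{j\mid\lambda_{1,j}<0,\ \lambda_{2,j}<0\}|\ \le\ b(\pi)\ \le\ |a_{00}|. \tag{4.7}$$

*If $\lambda_0>0$, which holds in particular under MPCC-LICQ, then $\bar x$ is C-stationary.*

*Proof.* The upper bound in (4.6) follows from (4.1) and $W\subset\mathscr C$. The space $Y=\ker DF_A(\bar x)$ contains $W$ and $\mathscr T$, and $\dim Y\le\ell+\delta$. By (4.1), $H$ is positive semidefinite on a subspace of $W$ of dimension $\ell-q$. Therefore,

$$\nu_-(H|\mathscr T)\le\nu_-(H|Y)\le q+\delta.$$

The table in Definition 2.1 and $A\subset\bar A$ give (4.7), as well as $\lambda_{1,j}\lambda_{2,j}\ge0$ for all $j$. The last assertion now follows from $\lambda^\top J_0=0$ and $\lambda\neq0$. □

At a nondegenerate C-stationary point, $\delta=0$, $H$ is a positive multiple of $\bar H$, and $\mathscr T$ has codimension $d$ in $\mathscr C$. Hence, (4.6) and (4.7) imply (1.1). The term $\delta$ allows a shift in the direction excluded by (1.1), and it cannot be reduced.

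**Example 4.1 (Upward index shift).** Let $n=3$, $\kappa=1$, and

$$F_{1,1}=x_1,\qquad F_{2,1}=x_1-x_2x_3,\qquad f=-F_{1,1}-F_{2,1}+(x_2-x_1)^2-x_3^2.$$

The point $x^t=(t,t,0)$ is T-stationary with multiplier $(-1,-1)$. The active gradients are $(1,0,0)$ and $(1,0,-t)$, so their common kernel is the $x_2$-axis. Thus, $x^t$ is nondegenerate with $q=0$.

At the limit $\bar x=0$ we have $\delta=1$ and $\mathscr T=\{\eta\mid\eta_1=0\}$. The form $H|\mathscr T$ is a positive multiple of $\eta_2^2-\eta_3^2$, so it has a negative eigenvalue. Taking $m$ copies in separate variables gives $q=0$ and $\nu_-(H|\mathscr T)=\delta=m$. □

We turn to existence for the unperturbed data and all small $t$. Call a certificate *regular* if $DF_A(\bar x)$ has full row rank, $H|W$ is nonsingular, $(B\xi,\tau)\in K^\circ$, and (C2) holds with some $\gamma\in\Lambda^\circ$.

**Theorem 4.2 (Well-posedness).** *For every sufficiently small neighborhood $U$ of $\bar x$ and all sufficiently small $t>0$, the following holds.*

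*(i) Every pattern of a T-stationary point of MPSiC($t$) in $U$ belongs to a certificate.*

*(ii) If $\pi$ belongs to a regular certificate, then MPSiC($t$) has exactly one T-stationary point $x^t\in U$ with pattern $\pi$. It is nondegenerate with quadratic index $\nu_-(H|W)$, and $x^t=\bar x+t\xi/\tau+o(t)$.*

*Proof.* There are finitely many patterns, so we may treat them one at a time. Assertion (i) follows from Theorem 4.1(i) by compactness.

In (ii), full row rank gives $\lambda_0>0$ and $W=\ker DF_A(\bar x)$. Put $\mu^0=\lambda_A/\lambda_0$. Then $(\bar x,\mu^0)$ is a regular solution of (2.1) for $t=0$. It extends to a locally unique $C^1$-curve of solutions $(x^t,\mu^t)$. Conditions (C1) and (C2) give

$$DF_A(\bar x)\xi=\tau s_A,\qquad H\xi=DF_A(\bar x)^\top(\gamma_A-\gamma_0\mu^0).$$

Comparison with the derivative of (2.1) at $t=0$ shows that

$$\dot x=\frac{\xi}{\tau},\qquad \dot\mu=\frac{\gamma_A-\gamma_0\mu^0}{\tau\lambda_0}.$$

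For each $a\in A$, either $e_a\mu_a^0>0$, or $\mu^0_a=0$ and $e_a\dot\mu_a>0$. Hence $e_a\mu_a^t>0$ for small $t>0$. For $a\in\bar A\setminus A$, the quotient $F_a(x^t)/t$ converges to $(B\xi)_a/\tau$, which lies in the open interval $P_a$. Thus, $x^t$ is T-stationary with pattern $\pi$. Its nondegeneracy and index follow by continuity.

By full row rank, any T-stationary point with pattern $\pi$ near $\bar x$ has a multiplier near $\mu^0$. It therefore equals $x^t$. □

Now let $\bar x$ be a nondegenerate C-stationary point. Let $\Sigma$ consist of all $s\in\{-1,1\}^N$ such that

- $s_a=-\operatorname{sgn}\bar\mu_a$ for $a=(i,j)\in N$ with $j\notin a_{00}$;
- $(s_{1,j},s_{2,j})=(1,1)$ for $j\in a_{00}^-$;
- $(s_{1,j},s_{2,j})\in\{(1,1),(-1,1),(1,-1)\}$ for $j\in a_{00}^+$.

Thus $|\Sigma|=3^p$. Let $\beta(s)$ count the $j\in a_{00}^+$ with $(s_{1,j},s_{2,j})=(1,1)$. With $Q$ from Lemma 3.1, consider

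$$\text{QP}(s):\quad \min_y\ \tfrac12y^\top Q_{ZZ}\,y+y^\top Q_{ZN}\,s\quad\text{s.t.}\quad y\in[-1,1]^Z.$$

For a KKT point $y$ of QP($s$), put

$$I(y)=\{a\in Z\mid |y_a|<1\},\qquad I_0(s,y)=\{a\in Z\mid (Q_{ZZ}y+Q_{ZN}s)_a=0\}.$$

Then $I(y)\subset I_0(s,y)$. As usual, $y$ is nondegenerate if both sets equal the same set $I$ and $Q_{II}$ is nonsingular.

**Theorem 4.3 (Splitting of a nondegenerate limit).** *Let $\bar x$ be a nondegenerate C-stationary point. For every sufficiently small neighborhood $U$ of $\bar x$ and all sufficiently small $t>0$, the following holds.*

*(i) The indices $(q,b(\pi))$ of admissible pairs are exactly the pairs $(QI+m,\ BI+\beta(s))$, where $s\in\Sigma$ and, for some KKT point $y$ of QP($s$) and some set $I$,*

$$I(y)\subset I\subset I_0(s,y),\qquad \nu_-(Q_{II})\le m\le\nu_-(Q_{II})+\nu_0(Q_{II}).$$

*(ii) Every T-stationary point $x\in U$ of MPSiC($t$) satisfies $F_N(x)=ts$ for some $s\in\Sigma$. For each $s\in\Sigma$, there is such a point whose restricted Hessian has exactly $QI$ negative eigenvalues. In particular, $U$ contains at least $3^p$ T-stationary points.*

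*(iii) Suppose that all KKT points of all programs QP($s$), $s\in\Sigma$, are nondegenerate. Then the T-stationary points in $U$ correspond bijectively to the pairs $(s,y)$ with $y$ a KKT point of QP($s$). They are nondegenerate, with*

$$q=QI+\nu_-\big(Q_{I(y)I(y)}\big),\qquad b=BI+\beta(s).$$

*(iv) Under NDC4, $U$ contains exactly $3^p$ T-stationary points. All are nondegenerate with quadratic index $QI$. For $k=0,\dots,p$, exactly $\binom pk2^{p-k}$ of them have T-index $CI+k$.*

*Proof.* We first determine all certificates and then deduce the assertions.

**Step 1: Patterns.** By MPCC-LICQ, the conditions $\lambda\in\Lambda\setminus\{0\}$ and $\lambda^\top J_0=0$ mean that

$$\lambda_0>0,\qquad \lambda_A=\lambda_0\bar\mu_A,\qquad N\subset A,\qquad e_a=\operatorname{sgn}\bar\mu_a\ \text{ for } a\in N.$$

Both components of every biactive pair lie in $N$. By Definition 2.1, such a pattern is given by some $s\in\Sigma$ and a choice among columns 1–3 for each $a\in Z$. It satisfies $b(\pi)=BI+\beta(s)$. Put $I=Z\setminus A$.

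**Step 2: Directions.** The second part of (C1) holds automatically, since $B$ is onto. The last equation in (C2) reads

$$\bar H\xi=B^\top v,\qquad v_A=(\gamma_A-\gamma_0\bar\mu_A)/\lambda_0,\qquad v_I=0.$$

Since $\gamma_0$ may be large, $v_N$ is unrestricted. Thus, $\gamma\in\Lambda$ imposes only $e_av_a\ge0$ for $a\in Z\setminus I$. A choice $\gamma\in\Lambda^\circ$ is possible if and only if these inequalities are strict.

By Lemma 3.1(a), the equation $\bar H\xi=B^\top v$ means $\xi=Rz$ and $v=Qz$, where $z=B\xi$. The condition $(z,\tau)\in K$ implies $|z_a|\le\tau$ for all $a\in\bar A$. If $\tau=0$, then $\xi=0$, which contradicts the normalization. Hence $\tau>0$ and $z=\tau(s,y)$, with $y_a$ in the closure of $P_a$ for $a\in Z$.

We have $v_Z=\tau(Q_{ZZ}y+Q_{ZN}s)$, and $e_a=-y_a$ on $Z\setminus I$. The conditions on $v_Z$ therefore say that $y$ is a KKT point of QP($s$) with $I(y)\subset I\subset I_0(s,y)$. Conversely, each such triple $(s,y,I)$ defines a certificate after normalization.

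**Step 3: Indices.** By Lemma 4.1(a), $W=\ker DF_A(\bar x)$ has dimension $\ell$. By Lemma 3.1(b),

$$\nu_-(H|W)=QI+\nu_-(Q_{II}),\qquad \nu_0(H|W)=\nu_0(Q_{II}).$$

Now (4.1) gives (i).

By Step 2, a certificate is regular precisely when $I(y)=I=I_0(s,y)$ and $Q_{II}$ is nonsingular. Under the hypothesis of (iii), all certificates are thus regular. Theorem 4.2 then provides all T-stationary points in $U$, in the form $\bar x+tR(s,y)+o(t)$. They are distinct for distinct $(s,y)$, because $R$ is injective. This proves (iii).

For $Z=\emptyset$, each QP($s$) has a single feasible point, which is a nondegenerate KKT point. Counting the $s\in\Sigma$ with $\beta(s)=k$ gives (iv).

**Step 4: Existence.** The first claim of (ii) follows from Step 1 and Theorem 4.2(i). For the second, fix $s\in\Sigma$, let $y$ minimize $\varphi(ts,ty)$ over $[-1,1]^Z$, and put $z=t(s,y)$.

For small $t$, the multiplier $\mu(z)=D\varphi(z)^\top$ has the signs of $\bar\mu$ on $N$. For $a\in Z$, first-order optimality shows that $\mu_a(z)$ is nonnegative if $y_a=-1$, nonpositive if $y_a=1$, and zero otherwise. Hence $X(z)\in U$ is T-stationary, with active set $\bar A\setminus I$ for $I=\{a\in Z\mid |y_a|<1\}$. By second-order optimality, $D^2\varphi(z)_{II}$ is positive semidefinite. Lemma 3.1(b) shows that the restricted Hessian has exactly $QI$ negative eigenvalues. □

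The two minimizers and the saddle point found in [10, Examples 4.2 and 4.3] are an instance of (iv) with $p=1$. By (ii), splitting takes place at every nondegenerate C-stationary point with $p\ge1$. Our last example shows that the occurrence of a quadratic index shift is a combinatorial question, even for $d=1$.

**Example 4.2 (Hardness of the quadratic index shift).** Let $m_1,\dots,m_p$ be positive integers. On $\mathbb R^{2p+1}$ with variables $(u,v,w)$, consider the complementarity pairs $(u_j,v_j)$, $j=1,\dots,p$, and $(w,1)$, with the objective

$$f=\sum_{j=1}^p(u_j+v_j)-\tfrac12w^2+2w\sum_{j=1}^pm_ju_j.$$

The origin is a nondegenerate minimizer with $QI=BI=0$ and $d=1$. Here $\varphi=f$, so QP($s$) reads

$$\min_{|y|\le1}\ -\tfrac12y^2+2\sigma y,\qquad \sigma=\sum_{j=1}^pm_js_{1,j}\in\mathbb Z.$$

If $\sigma\neq0$, the derivative $-y+2\sigma$ has no zero in $[-1,1]$. The only KKT point is then an endpoint, and it is nondegenerate. If $\sigma=0$, the KKT points are $-1$, $0$, and $1$. All three are nondegenerate, and $y=0$ contributes one negative eigenvalue.

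Every vector in $\{-1,1\}^p$ occurs as $(s_{1,j})_j$ for some $s\in\Sigma$. By Theorem 4.3(iii), nondegenerate T-stationary points with quadratic index one converge to the origin if and only if $\pm m_1\pm\dots\pm m_p=0$ for some choice of signs. This is the NP-complete problem PARTITION [8]. Deciding whether the quadratic index shifts is therefore NP-hard, even for a quadratic objective, affine constraint functions, and a nondegenerate limit with one vanishing multiplier. □
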